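# One tree fits all: Optimal local learning of Gaussian trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graphical model is usually fitted once and then used to answer many questions, each about a few variables. What matters for this purpose is the accuracy of its small marginals. For tree Ising models, such accuracy is attainable from logarithmically many samples, although the classical Chow–Liu algorithm can fail to provide it. For Gaussian trees with unrestricted correlations, the available guarantees concern the whole distribution and need more samples than variables.

We settle the Gaussian problem up to absolute constants. Given $m$ samples from any centered $n$-dimensional Gaussian, every $k$-variable marginal of the Chow–Liu model has total variation error $O(\mathrm{OPT}_k+\sqrt{k\log n/m})$ with high probability. Here $\mathrm{OPT}_k$ is the smallest worst-case error that any tree model achieves on these marginals. The bound holds for all $2\le k\le n$ at once, with a constant that depends on neither $k$ nor the correlations. We also show that no estimator has a better sampling term.

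## I. INTRODUCTION

In many uses of a statistical model, we observe a handful of variables and predict another. We do not know in advance which variables will be observed, so we want one compact model that serves every such query. Tree models are a natural choice, since they have $O(n)$ parameters and allow exact inference in linear time. They are also easy to fit: Chow and Liu [1] showed that the maximum likelihood tree is a maximum spanning tree.

With few samples, however, the fitted tree may have many wrong edges, and the data may not come from a tree at all. For discrete variables, Daskalakis and Pan [2] and Bhattacharyya et al. [3] showed that the Chow–Liu algorithm learns an entire tree distribution from roughly $n\log n$ samples. Bresler and Karzand [4] proposed asking only for accurate marginals on $k$ variables. For zero-field Ising trees and $k=2$, they proved that a number of samples logarithmic in $n$ suffices, with a factor exponential in the strongest interaction. They left open whether this factor can be removed, whether their loss of $k2^k$ for larger $k$ can be improved, and what happens when the model is misspecified.

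Boix-Adserà, Bresler and Koehler [5] answered the first and third questions for Ising models with a new algorithm, Chow–Liu++. They also proved that Chow–Liu itself can be arbitrarily suboptimal under misspecification. Their guarantee retains the factor $k2^k$. Kandiros et al. [6] later obtained a polynomial version of the underlying comparison inequality for the leaves of a tree.

These results do not answer the three questions for Gaussian trees. Chow–Liu++ controls additive errors in correlations, whereas Gaussian total variation is sensitive to relative errors in $1-|\rho|$, however small this quantity is. The reduction from $k$ variables to pairs also fails, as we show in Section III. On the Gaussian side, Tan, Anandkumar and Willsky [7] study exact recovery of the tree, at rates that depend on the correlations. The closest work is that of Wang et al. [8], who learn the whole distribution in KL divergence. They need roughly $n\log n$ samples for a tree model, and roughly $n^2$ to match the best tree up to an additive error in general. We know of no earlier method that outputs a tree with accurate Gaussian marginals from $o(n)$ samples when the correlations are unrestricted.

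We answer all three questions for Gaussian data, and the algorithm that does so is the unmodified Chow–Liu algorithm. Its output is within an absolute constant of the best tree for every $k$ simultaneously, even though the best tree may change with $k$. It reaches this guarantee, up to an additive $\varepsilon$, from $O(k\log n/\varepsilon^2)$ samples, which is optimal.

Our analysis borrows from [5] the division into strong and weak edges, together with the observation that weak edges damp errors along a path. The main new steps are an exchange argument that bounds the total damage from any $k$ misplaced edges, and a coupling that transfers the true model to the wrong tree.

Sections II and III give the notation and the problem. Section IV analyzes the algorithm, first on deterministic input and then on random data. Section V proves the lower bound.

## II. PRELIMINARIES AND NOTATION

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. A quantity is *small* if it is below a sufficiently small absolute constant. All Gaussians are centered and nondegenerate, and we identify them with their covariance matrices. The principal submatrix of $A$ on $S$, which is the marginal on $S$, is $A[S]$. For a positive definite $B$ and a symmetric $H$, put
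$$\|H\|_B=\|B^{-1/2}HB^{-1/2}\|_F,\qquad \Delta(A,B)=\|A-B\|_B .$$
This is the Hilbert–Schmidt norm of the bilinear form $H$ in the inner product $B$. It is therefore invariant under invertible changes of variables, and it cannot increase when we pass to principal submatrices. We use the following facts throughout.

- **(F1)** Devroye, Mehrabian and Reddad [9] prove that $\frac1{100}\min\{1,\Delta(A,B)\}\le \mathrm{TV}(A,B)\le\frac32\min\{1,\Delta(A,B)\}$.
- **(F2)** If one of $\Delta(A,B)$, $\Delta(B,A)$ and $\mathrm{KL}(A\|B)^{1/2}$ is small, all three agree up to constant factors. Indeed, $\mathrm{KL}(A\|B)=\frac12\sum_i(\mu_i-1-\ln\mu_i)$, where the $\mu_i$ are the eigenvalues of $B^{-1}A$.
- **(F3)** If $\Delta(B,B')\le\frac12$, then $B\preceq\frac32B'$, so $\|H\|_{B'}\le\frac32\|H\|_B$. In particular, $\Delta(A,B')\le\frac32\Delta(A,B)+\Delta(B,B')$.

Let $\Delta_k$ and $\mathrm{TV}_k$ denote the maxima of $\Delta$ and $\mathrm{TV}$ over marginals on at most $k$ variables. For a pair $ij$, let $\rho^A_{ij}$ be its correlation under $A$. Its Fisher transform and mutual information are
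$$z^A_{ij}=\operatorname{artanh}\rho^A_{ij},\qquad I^A_{ij}=-\tfrac12\ln\big(1-(\rho^A_{ij})^2\big)=\ln\cosh z^A_{ij}.$$
For a set $R$ of pairs, $I^A(R)$ is the sum of their mutual informations.

A Gaussian is a *model on* a spanning tree $R$ if it is Markov with respect to $R$. Equivalently, its correlations multiply along the paths of $R$. Zero correlations are allowed, so a model on a forest is a model on every tree containing that forest.

Let $\Pi_RA$ be the model on $R$ that agrees with $A$ on the diagonal and on the edges of $R$. For every positive definite $A$ and every model $B$ on $R$, the identities of Chow and Liu [1] state that
$$\mathrm{KL}(A\|B)=\mathrm{KL}(A\|\Pi_RA)+\mathrm{KL}(\Pi_RA\|B),\tag{1}$$
$$\mathrm{KL}(A\|\Pi_RA)=J(A)-I^A(R),\tag{2}$$
where $J(A)$ does not depend on $R$. In particular, $J(A)=I^A(T)$ when $A$ is a model on $T$.

Define the conditional divergence
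$$c^{A,B}(y,x)=\mathrm{KL}(A[y,x]\,\|\,B[y,x])-\mathrm{KL}(A[y]\,\|\,B[y])\ge0,$$
with $c^{A,B}(y,y)=0$. It depends on $B$ only through the conditional law of $x$ given $y$. If $R$ is rooted at $r$, the chain rule gives
$$\mathrm{KL}(\Pi_RA\|B)=\mathrm{KL}(A[r]\,\|\,B[r])+\sum_{y\to x\text{ in }R}c^{A,B}(y,x).\tag{3}$$
The same rule applies to Markov trees whose nodes are vectors.

A set $U$ of vertices in a rooted tree is *closed* if it contains the root and the lowest common ancestor of any two of its members. Every nonempty set $S$ lies in a closed set of size at most $2|S|$. A *segment* of $U$ is the path to a non-root member from its nearest proper ancestor in $U$. Segments are edge-disjoint. The marginal of a tree model on $U$ is a model on the tree whose edges are the segments. In a forest, we apply these notions to each component that meets $S$.

The Fisher transform measures the error of a pair, and this error does not accumulate along paths.

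**Lemma II.1.** *Let $\gamma$ be small.*

1. *If $A,B$ are $2\times2$ and $\Delta(A,B)\le\gamma$, then $|z^A-z^B|\lesssim\gamma$.*
2. *If $A,B$ are $2\times2$ with the same diagonal and $|z^A-z^B|\le\gamma$, then $\Delta(A,B)\lesssim\gamma$.*
3. *If $A,B$ are models on the same tree and $|z^A_e-z^B_e|\le\gamma$ for each edge $e$ between $i$ and $j$, then $|z^A_{ij}-z^B_{ij}|\le2\gamma$.*

*Proof.* In part 1, $(1-\gamma)B\preceq A\preceq(1+\gamma)B$. Hence $|\rho^A-\rho^B|\lesssim\gamma$, and comparing determinants and diagonal entries gives $|I^A-I^B|\lesssim\gamma$. The first bound suffices when $|\rho^B|\le\frac12$. Otherwise the correlations have the same sign, and the second bound suffices because $dI/dz=\rho$.

In part 2, the eigenvalues of $B^{-1}A$ are $(1\pm\rho^A)/(1\pm\rho^B)$, and $\ln(1\pm\tanh z)$ is $2$-Lipschitz.

For part 3, put $\rho_t=\tanh z_t$. The gradient of $\operatorname{artanh}\prod_t\tanh z_t$ has $\ell_1$ norm
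$$\frac{\sum_t(1-\rho_t^2)\prod_{s\ne t}|\rho_s|}{1-\prod_t\rho_t^2}\le\frac{2\sum_t(1-|\rho_t|)\prod_{s<t}|\rho_s|}{1-\prod_t|\rho_t|}=2.\qquad\blacksquare$$

## III. LOCAL TREE FITTING PROBLEM STATEMENT

Given a Gaussian $A$ on $n$ variables, the goal of *local tree fitting* is to find a tree model $Q$ for which $\mathrm{TV}_k(A,Q)$ is comparable to
$$\mathrm{OPT}_k(A)=\inf\{\mathrm{TV}_k(A,\Sigma):\Sigma\text{ is a model on some spanning tree}\}.$$
We consider two settings.

**Known covariance:** We are given $A$, and the problem is one of approximation.

**Random data:** We are given $m\ge2$ independent samples from $A$. The well-specified case is that in which $A$ is itself a tree model.

Two examples show what is required. First, the correlations $1-\eta$ and $1-2\eta$ differ only by $\eta$. By (F1), the corresponding pairs of unit-variance Gaussians nevertheless stay a constant apart in total variation as $\eta\to0$.

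Second, let $\rho_{12}=1-\eta$, and attach a third variable with correlation $\frac12$ to either vertex $1$ or vertex $2$. The two models have $\mathrm{TV}_2=O(\eta)$. By (1) and (2), their KL divergence is of order $\eta$, so $\mathrm{TV}_3$ is of order $\sqrt\eta$. No inequality of the form $\mathrm{TV}_k\le C_k\mathrm{TV}_2$, such as the one used in [4, 5], can hold for Gaussian trees.

## IV. THE CHOW–LIU ALGORITHM FOR LOCAL TREE FITTING

We use the same algorithm in both settings. It takes $O(n^2)$ arithmetic operations and does not receive $k$.

> **Algorithm 1: Chow–Liu [1]**
>
> **Input:** Symmetric $M$ with positive definite $2\times2$ principal submatrices
>
> **Result:** Tree model $Q=\mathrm{CL}(M)$
>
> 1. Let $\widehat T$ be any maximum spanning tree for the weights $I^M_{ij}$.
> 2. Return $Q=\Pi_{\widehat T}M$.

In Sections IV-A to IV-E, we compare $Q$ with a fixed model $\Sigma$ on a tree $T$ whose edge correlations are nonzero. Both the algorithm and our distances respect rescaling of coordinates by nonzero constants. We may thus assume that $\Sigma$ has unit variances and positive correlations.

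Quantities without a superscript refer to $\Sigma$. The lengths $d_{ij}=-\ln\rho_{ij}$ form a tree metric on $T$. As functions of the length $d$, the Fisher transform and the mutual information satisfy
$$z'(d)=-\frac1{2\sinh d},\qquad I'(d)=-\frac1{e^{2d}-1}=-\sinh^2z.\tag{4}$$
We assume that, for some small $\eta$,
$$|z^M_{ij}-z_{ij}|\le\eta\quad\text{for all }i\ne j.\tag{5}$$
We first show that some model on $\widehat T$ is close to $\Sigma$. We then show that $Q$ is close to that model.

### A. Matching the two trees

A pair *crosses* an edge $e\in T$ if its path in $T$ contains $e$. Let $f(e)$ be an edge of $\widehat T$ that crosses $e$ and has the largest correlation under $\Sigma$ among such edges. The *deficit* of $e$ is
$$s(e)=I_e-I_{f(e)}\ge0.$$
Let $s_k$ be the largest total deficit of at most $k$ edges. Note that $s_{ak}\le a s_k$ for positive integers $a$.

By the cut property of maximum spanning trees, $\widehat T$ contains a pair that maximizes $|z^M|$ among all pairs crossing $e$. Comparing that pair with $e$ and using (5), we obtain
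$$z_e-2\eta\le z_{f(e)}\le z_e.\tag{6}$$

Call $e$ *strong* if $\rho_e\ge\frac12$, and *weak* otherwise. The components formed by the strong edges are *blocks*.

Suppose that $e$ is strong. Then (6) gives $d_{f(e)}\le1$. By (4), the derivatives of $z$ and $I$ with respect to $\ln d$ are bounded away from zero for $d\le1$. Consequently,
$$d_{f(e)}-d_e\lesssim\min\{\eta,s(e)\}\,d_e.\tag{7}$$
We call the edges other than $e$ on the path of $f(e)$ its *minor edges*. By (7), their total length is less than $d_e$. Hence $f(e)$ lies within the block of $e$, and $e$ is the unique longest edge on its path. It follows that $f$ is injective on strong edges. Since $\widehat T$ is acyclic, the images of the edges of a block form a spanning tree of that block.

Now suppose that $e$ is weak. Call it *kept* if it is the only weak edge crossed by $f(e)$, and *lost* otherwise. If $e$ is kept, then $f(e)$ joins the same two blocks as $e$, and we put $\lambda_e=\rho_{f(e)}/\rho_e$. If $e$ is lost, then $\rho_{f(e)}\le\rho_e/2$, and we put $\lambda_e=0$. We always have $\rho_e-\rho_{f(e)}\le2\eta$ and $\rho_e^2-\rho_{f(e)}^2\le2s(e)$. In both cases, therefore,
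$$\rho_e(1-\lambda_e)\le4\eta,\qquad \rho_e^2(1-\lambda_e^2)\le3s(e).\tag{8}$$

### B. Moving the weak edges

Form a forest $T'$ from $T$ by deleting each lost edge and replacing each kept edge $e$ by $f(e)$. Let $\Gamma$ be the model on $T'$ that has unit variances and agrees with $\Sigma$ on the edges of $T'$.

**Lemma IV.1.** *For all pairs, $|z^\Gamma_{ij}-z_{ij}|\lesssim\eta$. If $s_k$ is small, then $\Delta_k(\Gamma,\Sigma)\lesssim\sqrt{s_k}$.*

*Proof.* Let $e_1,\dots,e_L$ be the weak edges between $i$ and $j$ in $T$. We claim that
$$\rho_{ij}\prod_t\lambda_{e_t}^2\le\rho^\Gamma_{ij}\le\rho_{ij}.\tag{9}$$
If some $e_t$ is lost, then $\rho^\Gamma_{ij}=0$ and the claim is clear. Otherwise, the upper bound is the triangle inequality for $d$. For the lower bound, replace each $e_t=uv$ on the path by the detour $u,u',v',v$, where $f(e_t)=u'v'$. Each detour multiplies the product of correlations by $\lambda_{e_t}^2$. The result is a walk in $T'$, which contains the path from $i$ to $j$.

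If $L=0$, the two correlations agree. Otherwise $\rho_{ij}\le2^{1-L}\rho_{e_t}<\frac12$ for every $t$. Then (8) and (9) give
$$\rho_{ij}-\rho^\Gamma_{ij}\le2\rho_{ij}\sum_t(1-\lambda_{e_t})\le8L2^{1-L}\eta\le8\eta,$$
which proves the first assertion.

For the second, contract the blocks of $T$ and root the resulting tree. Under both models, the vectors of variables in the blocks are Markov on this tree, and each block has the same law in both. Given $|S|\le k$, take a closed set of at most $2k$ blocks covering $S$. The chain rule bounds $\mathrm{KL}(\Sigma[S]\|\Gamma[S])$ by the sum, over segments with end blocks $C,C'$, of
$$\kappa=\mathrm{KL}(\Sigma[C\cup C']\,\|\,\Gamma[C\cup C']).$$

Fix a segment. Let the path in $T$ between its end blocks leave $C$ at $u$ and enter $C'$ at $v$, and let its weak edges be $e_1,\dots,e_L$. If one of them is lost, then $C$ and $C'$ are independent under $\Gamma$, and $\kappa=I_{uv}\lesssim\rho_{uv}^2$.

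Otherwise, let the corresponding path in $T'$ leave $C$ at $u'$ and enter $C'$ at $v'$. The two marginals are tree models with the same edges inside the blocks. One joins the blocks by $uv$ and the other by $u'v'$. By (1)–(3),
$$\kappa=I_{uv}-I_{u'v'}+\mathrm{KL}(\Sigma[u',v']\,\|\,\Gamma[u',v']).$$
Since $0\le\rho^\Gamma_{uv}\le\rho^\Gamma_{u'v'}\le\rho_{u'v'}\le\rho_{uv}<\frac12$, it follows that
$$\kappa\lesssim(\rho_{uv}^2-\rho_{u'v'}^2)+(\rho_{u'v'}-\rho^\Gamma_{u'v'})^2\le\rho_{uv}^2-(\rho^\Gamma_{uv})^2.$$

In either case, (8) and (9) yield
$$\kappa\lesssim\rho_{uv}^2\Big(1-\prod_t\lambda_{e_t}^4\Big)\le2\rho_{uv}^2\sum_t(1-\lambda_{e_t}^2)\le6L4^{1-L}\max_ts(e_t).$$
Each segment is thus charged to one of its own edges. The segments are edge-disjoint, so the total is $O(s_{2k})=O(s_k)$. Now apply (F2). ∎

### C. Moving the strong edges

Replace each strong edge $e$ of $T'$ by $f(e)$, and call the resulting forest $F$. By Section IV-A, we have $F\subseteq\widehat T$, and $F$ has the same components as $T'$.

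Each edge of $F$ has a *partner* in $T'$. The partner of $f(e)$ is $e$ when $e$ is strong. An edge between blocks is its own partner and has no minor edges. This correspondence is a bijection. The path in $T'$ between the ends of an edge of $F$ consists of its partner and its minor edges.

Strong edges can be arbitrarily short, so they provide no damping. We use instead the fact that, by (7), each edge has moved by only a small fraction of its own length.

**Lemma IV.2.** *There are models $\Lambda_0$ and $\Lambda$ on $\widehat T$ with the following properties.*

1. *For all pairs, $|z^{\Lambda_0}_{ij}-z_{ij}|\lesssim\eta$.*
2. *If $s_k$ is small, then $\Delta_k(\Lambda,\Sigma)\lesssim\sqrt{s_k}$.*

*Proof.* By Lemma IV.1, it suffices to compare both models with $\Gamma$.

Let $\Lambda_0$ be the model on $F$ that has unit variances and agrees with $\Gamma$ on the edges of $F$. Pairs in different components have correlation zero in both models. For $i,j$ in one component, let $\ell$ and $\ell'$ be the $d$-lengths of their paths in $F$ and $T'$. The triangle inequality gives $\ell'\le\ell$.

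The path in $T'$ is the sum modulo two of the paths belonging to the edges of the path in $F$. It therefore contains all of their partners, except possibly those that also occur as minor edges. By (7), $\ell'\ge(1-O(\eta))\ell$. By (4), $z$ is $\frac12$-Lipschitz in $\ln d$. This proves part 1.

For part 2, let $X$ have law $\Gamma$, and choose a root in each component. For $i$ in the component with root $r$, put $Y_i=X_i/\rho^\Gamma_{ri}$. For each edge $e=uv$ of $T'$, directed away from $r$, put
$$W_e=Y_v-Y_u=\frac{X_v-\rho_eX_u}{\rho^\Gamma_{rv}}.$$
The variables $W_e$ and the root variables are mutually independent.

For a strong edge, $\operatorname{Var}W_e=(1-e^{-2d_e})/(\rho^\Gamma_{rv})^2$ is comparable to $d_e/(\rho^\Gamma_{rv})^2$. The path of $f(e)$ has length at most $1$, so the correlation with the root changes by at most a constant factor along it. Thus (7) gives, for every strong $e$,
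$$\sum_{e'\text{ minor edge of }f(e)}\operatorname{Var}W_{e'}\lesssim s(e)\operatorname{Var}W_e.\tag{10}$$

We now reassemble the same increments on $F$. Set $Y^\circ_r=Y_r$ at each root. For an edge $yx$ of $F$ with partner $e$, set $Y^\circ_x-Y^\circ_y=\pm W_e$, using the sign with which $W_e$ occurs in $Y_x-Y_y$. Let $\Lambda$ be the law of $(\rho^\Gamma_{ri}Y^\circ_i)_i$. Each increment is used exactly once, so $\Lambda$ is a nondegenerate model on $F$.

Given $|S|\le k$, take a closed set $U\supseteq S$ in $F$ with $|U|\le2k$. For a segment $\sigma$ from $y$ to $x$, write
$$Z_\sigma=(Y_x-Y_y)-(Y^\circ_x-Y^\circ_y)=\sum_en_eW_e.$$
Each of the two differences has coefficients in $\{0,\pm1\}$, so $|n_e|\le2$. Expanding $Z_\sigma$ edge by edge along $\sigma$ shows that $n_e=0$ unless $e$ is a minor edge of some edge of $\sigma$. By (10),
$$\operatorname{Var}Z_\sigma\lesssim s(\sigma)\operatorname{Var}(Y^\circ_x-Y^\circ_y).$$
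Here $s(\sigma)$ is the largest deficit of a strong partner of an edge of $\sigma$, or zero if there is none.

Change variables on $U$ to the root variables and the segment differences, each normalized by its standard deviation under $\Lambda$. This one invertible linear map sends $\Lambda[U]$ to the law of a standard Gaussian vector $N$. It sends $\Gamma[U]$ to the law of $N+Z$, where
$$\tau^2:=\mathbb E\|Z\|^2\lesssim\sum_\sigma s(\sigma)\le s_{2k}.$$
Bessel's inequality gives $\|\mathbb E NZ^{\mathsf T}\|_F\le\tau$, and also $\|\mathbb E ZZ^{\mathsf T}\|_F\le\tau^2$. Therefore $\Delta(\Gamma[U],\Lambda[U])\le2\tau+\tau^2\lesssim\sqrt{s_k}$. ∎

### D. Bounding the deficits

The matrix $M$ as a whole may be far from $\Sigma$, and it may be singular. Each step of our argument, however, reads only $O(k)$ of its entries. We may leave those entries alone and repair all the others.

We say that $M$ is *$(K,\delta)$-close* to $\Sigma$ if, for every set $G$ of at most $K$ positions $\{i,j\}$, with $i=j$ allowed, there is a symmetric matrix $M^G$ such that
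$$M^G\text{ agrees with }M\text{ on }G,\qquad\Delta(M^G,\Sigma)\le\delta.$$
For $\delta<1$, the matrix $M^G$ is positive definite, so the global identities (1) and (2) apply to it. Related norms, which test a matrix on only a few entries, are used in robust sparse estimation [10].

**Lemma IV.3.** *Let $B$ be a model on a tree $R_0$, and suppose that $\Delta(A,B)\le\delta$ with $\delta$ small. If a spanning tree $R$ satisfies $I^A(R)\ge I^A(R_0)$, then $I^B(R_0)-I^B(R)\lesssim\delta^2$.*

*Proof.* By (2) and (1),
$$\mathrm{KL}(A\|\Pi_RA)\le\mathrm{KL}(A\|\Pi_{R_0}A)\le\mathrm{KL}(A\|B)\lesssim\delta^2.$$
Facts (F2) and (F3) give $\Delta(\Pi_RA,B)\lesssim\delta$. Using the identities once more,
$$I^B(R_0)-I^B(R)=\mathrm{KL}(B\|\Pi_RB)\le\mathrm{KL}(B\|\Pi_RA)\lesssim\delta^2.\qquad\blacksquare$$

**Lemma IV.4.** *Let $\delta$ be small.*

1. *If $M$ is $(6k,\delta)$-close to $\Sigma$, then $s_k\lesssim\delta^2$.*
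2. *If $\Delta_3(M,\Sigma)\le\delta$, then $s_1\lesssim\delta^2$.*

*Proof.* For part 1, let $D$ be a set of at most $k$ edges of $T$. Contract $T\setminus D$ in the complete graph, and run Kruskal's algorithm with the weights $I^M$, preferring edges of $\widehat T$ in ties. The ends of any pair outside $\widehat T$ are joined in $\widehat T$ by edges that are at least as heavy. Hence the resulting maximum spanning tree $D'$ lies in $\widehat T$. Since $D$ is also a spanning tree of the contracted graph, $I^M(D')\ge I^M(D)$.

Let $G$ consist of $D\cup D'$ and the diagonal positions of their endpoints, so that $|G|\le6k$. Apply Lemma IV.3 with $A=M^G$, $B=\Sigma$ and $R=(T\setminus D)\cup D'$. It gives $I(D)-I(D')\lesssim\delta^2$.

Any $j$ edges of $D'$ are acyclic in the contracted graph, so together they cross at least $j$ edges of $D$. By Hall's theorem, there is a bijection $g:D\to D'$ such that $g(e)$ crosses $e$. This is the usual exchange bijection between matroid bases. The definition of $f$ gives $I_{g(e)}\le I_{f(e)}$, and so
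$$\sum_{e\in D}s(e)\le I(D)-I(D')\lesssim\delta^2.$$

For part 2, Lemma II.1 gives (5) with $\eta=O(\delta)$. Let $e=uv$. Let $u'v'\in\widehat T$ maximize $I^M$ among all pairs crossing $e$, with $u'$ on the side of $u$.

If $v'\ne v$, then $\Sigma[u',v,v']$ is a model on the path $u',v,v'$. Replacing its edge $u'v$ by $u'v'$ does not lower its weight under $M$. Lemma IV.3 then gives $I_{u'v}-I_{u'v'}\lesssim\delta^2$, which is trivially true when $v'=v$. Symmetrically, $I_{uv'}-I_{u'v'}\lesssim\delta^2$.

Put $h=d_{uu'}+d_{vv'}$. By (4),
$$h\sinh^2z_{u'v'}\lesssim\delta^2,\qquad s(e)\le I_{uv}-I_{u'v'}\le h\sinh^2z_{uv}.$$
Also $z_{uv}\le z_{u'v'}+2\eta$. If $z_{u'v'}\ge\eta$, the two hyperbolic sines are comparable and we are done. Otherwise $s(e)\le\ln\cosh(3\eta)\lesssim\delta^2$. ∎

### E. Fitting the parameters

It remains to compare $Q$ with $\Lambda$, which is a model on the same tree. Many segments may begin at one vertex, and we must not pay for the error in its variance once for each of them. For this reason we work with the conditional divergences $c=c^{M,\Lambda}$.

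**Lemma IV.5.** *Let $y=x_0,x_1,\dots,x_L=x$ be a path in $\widehat T$, and put*
$$\gamma^2=c(y,x)+\max_{1\le t\le L}\big(c(y,x_{t-1})+c(x_{t-1},x_t)\big).$$
*If $\gamma$ is small, then $c^{Q,\Lambda}(y,x)\lesssim\gamma^2$.*

*Proof.* Let $P$ be the Gaussian chain on this path that starts with variance $M_{yy}$ and has the same forward transitions as $\Lambda$. Then $\mathrm{KL}(M[y,x_t]\|P[y,x_t])=c(y,x_t)$ for every $t$. The chain rule and monotonicity under marginalization give
$$\mathrm{KL}(M[x_{t-1},x_t]\,\|\,P[x_{t-1},x_t])\le c(y,x_{t-1})+c(x_{t-1},x_t)\le\gamma^2.$$
By part 1 of Lemma II.1, $z^M$ and $z^P$ differ by $O(\gamma)$ on every edge of the path, and also on the pair $yx$.

Since $Q$ agrees with $M$ on the edges, part 3 of that lemma gives $|z^Q_{yx}-z^P_{yx}|\lesssim\gamma$. Hence $|z^Q_{yx}-z^M_{yx}|\lesssim\gamma$. The matrices $Q$ and $M$ have the same diagonal, so part 2 gives $\Delta(Q[y,x],M[y,x])\lesssim\gamma$. Finally, by (F2) and (F3),
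$$c^{Q,\Lambda}(y,x)=\mathrm{KL}(Q[y,x]\,\|\,P[y,x])\lesssim\gamma^2.\qquad\blacksquare$$

We can now state the deterministic result from which our guarantees follow.

**Theorem IV.6.** *Let $\Sigma$ be a tree model with nonzero edge correlations, let $k\ge2$, and let $\delta$ be small. Suppose either that $M$ is $(6k,\delta)$-close to $\Sigma$, or that $k\in\{2,3\}$ and $\Delta_k(M,\Sigma)\le\delta$. Then $\Delta_k(\mathrm{CL}(M),\Sigma)\lesssim\delta$.*

*Proof.* Either hypothesis implies $\Delta_2(M,\Sigma)\le\delta$, so (5) holds with $\eta=O(\delta)$.

Suppose first that $M$ is $(6k,\delta)$-close to $\Sigma$. Lemmas IV.4 and IV.2 give $\Delta_{6k}(\Lambda,\Sigma)\lesssim\delta$. Root $\widehat T$ at $r$. Given $|S|\le k$, choose a closed set $U\supseteq S$ with $|U|\le2k$. By (3),
$$\mathrm{KL}(Q[U]\|\Lambda[U])=\mathrm{KL}(M[r]\|\Lambda[r])+\sum_{\text{segments }y\to x}c^{Q,\Lambda}(y,x).\tag{11}$$
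The first term is $O(\delta^2)$.

Choose any one downward subpath $a_\sigma\to b_\sigma$ in each segment $\sigma$. We claim that
$$\sum_\sigma c(a_\sigma,b_\sigma)\lesssim\delta^2.\tag{12}$$
Discard the subpaths that have no edges, and add the endpoints of the others to $U$. This gives a closed set $V$ of size at most $6k$ in which each chosen subpath is a segment. Let $G$ consist of the three positions belonging to each pair $a_\sigma b_\sigma$, so that $|G|\le6k$. Apply (1) and (3) on $V$. All the terms are nonnegative, and so
$$\sum_\sigma c(a_\sigma,b_\sigma)\le\mathrm{KL}(M^G[V]\,\|\,\Lambda[V]).$$
Both matrices on the right are within $O(\delta)$ of $\Sigma[V]$. This proves (12).

In each segment, fix an index attaining the maximum in Lemma IV.5. Three applications of (12) show that the corresponding values of $\gamma^2$ sum to $O(\delta^2)$. In particular, each of them is small, and Lemma IV.5 bounds (11) by $O(\delta^2)$. Thus $\Delta_k(Q,\Lambda)\lesssim\delta$, and (F3) finishes this case.

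Next suppose that $k=3$ and $\Delta_3(M,\Sigma)\le\delta$. Lemmas IV.4 and IV.2 give $\Delta_3(\Lambda,\Sigma)\lesssim\delta$. Every value $c(a,b)$ is then $O(\delta^2)$, and (11) has at most six terms. The same conclusion follows.

Finally, suppose that $k=2$ and $\Delta_2(M,\Sigma)\le\delta$. By (5) and part 1 of Lemma IV.2, $z^M$ and $z^{\Lambda_0}$ differ by $O(\delta)$ on all pairs. Part 3 of Lemma II.1 gives the same bound for $z^Q$ and $z^{\Lambda_0}$. Part 2 of that lemma then gives $\Delta_2(Q,M)\lesssim\delta$, and (F3) completes the proof. ∎

### F. Known covariance

To apply Theorem IV.6, we need two observations. The first is that a repair on a subset extends to all the variables at no cost. If $H$ is a symmetric matrix indexed by $S$, let $L=\Sigma_{\cdot,S}\,\Sigma[S]^{-1}$. Then $L^{\mathsf T}\Sigma^{-1}L=\Sigma[S]^{-1}$, and hence
$$(LHL^{\mathsf T})[S]=H,\qquad\|LHL^{\mathsf T}\|_\Sigma=\|H\|_{\Sigma[S]}.\tag{13}$$

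The second is that, for a tree model $\Sigma$ and any $A$,
$$\Delta_{12k}(A,\Sigma)\lesssim\Delta_k(A,\Sigma)\qquad(k\ge4).\tag{14}$$
To see this, enlarge a set of size at most $12k$ to a closed set $U$ of size at most $24k$. Take the normalized root variable and, for each segment $y\to x$, the normalized residual from regressing $x$ on $y$ under $\Sigma$. These form a $\Sigma[U]$-orthonormal basis in which each vector involves at most two coordinates.

Split this basis into $O(1)$ groups of at most $\lfloor k/4\rfloor$ vectors. Any two groups together involve at most $k$ coordinates. Each of the $O(1)$ corresponding submatrices of $A-\Sigma$ in this basis therefore has Frobenius norm at most $\Delta_k(A,\Sigma)$. This proves (14).

**Theorem IV.7.** *For every Gaussian $A$ and every $2\le k\le n$,*
$$\mathrm{TV}_k(A,\mathrm{CL}(A))\lesssim\mathrm{OPT}_k(A).$$

*Proof.* Since total variation is at most $1$, we may assume that $\mathrm{OPT}_k(A)$ is small. Take any small $\delta>\mathrm{OPT}_k(A)$. By continuity, there is a tree model $\Sigma$ with nonzero edge correlations and $\mathrm{TV}_k(A,\Sigma)\le\delta$. By (F1), $\Delta_k(A,\Sigma)\lesssim\delta$.

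Any $6k$ positions involve at most $12k$ indices. For $k\ge4$, (13) and (14) therefore show that $A$ is $(6k,O(\delta))$-close to $\Sigma$. So Theorem IV.6 applies for every $k\ge2$. With (F1) and the triangle inequality, it gives $\mathrm{TV}_k(A,\mathrm{CL}(A))\lesssim\delta$. Let $\delta$ decrease to $\mathrm{OPT}_k(A)$. ∎

### G. Random data

Let $M=\frac1m\sum_{l=1}^mX^{(l)}X^{(l)\mathsf T}$ be the sample covariance of $m$ independent samples from $A$. A full $k\times k$ submatrix of $M$ has error of order at least $k/\sqrt m$, which is too large for our purposes. Repairing all but $O(k)$ entries removes this loss. Fix $0<\beta\le\frac12$, and put $t_K=K\ln n+\ln(1/\beta)$.

**Lemma IV.8.** *With probability at least $1-\beta$, the following holds for every $K\ge1$ and every set $G$ of at most $K$ positions. There is a symmetric matrix $E^G$ that agrees with $M-A$ on $G$ and satisfies*
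$$\|E^G\|_A\lesssim\sqrt{t_K/m}+t_K/m.$$

*Proof.* Let $W=A^{-1/2}(M-A)A^{-1/2}$. The entries of $M-A$ in $G$ are Frobenius inner products of $W$ with at most $K$ fixed symmetric matrices. Let $W_G$ be the orthogonal projection of $W$ onto their span, and put $E^G=A^{1/2}W_GA^{1/2}$. This matrix has the required entries, and $\|E^G\|_A=\|W_G\|_F$.

Fix a symmetric $H$ with $\|H\|_F=1$ and eigenvalues $\mu_j$. Then $\langle W,H\rangle$ has the law of $\frac1m\sum_{l,j}\mu_j(g_{lj}^2-1)$, where the $g_{lj}$ are independent standard Gaussians. By Bernstein's inequality for subexponential variables [11], its absolute value is $O(\sqrt{t/m}+t/m)$, except with probability $2e^{-t}$.

The unit sphere of the span has a $\frac12$-net of size at most $5^K$, and $\|W_G\|_F$ is at most twice the maximum of $\langle W,H\rangle$ over that net. There are at most $n^{2K}$ nonempty choices of $G$. Take $t$ to be a large constant multiple of $t_K$, and apply a union bound over the nets, the sets $G$ and the values of $K$. ∎

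**Theorem IV.9.** *Let $A$ be any Gaussian on $n$ variables, and let $Q$ be the Chow–Liu model fitted to $m\ge2$ independent samples from it. With probability at least $1-\beta$, simultaneously for all $2\le k\le n$,*
$$\mathrm{TV}_k(A,Q)\lesssim\delta_k:=\mathrm{OPT}_k(A)+\sqrt{\frac{k\ln n+\ln(1/\beta)}{m}}.$$
*On the same event, whenever $\delta_k$ is small, $\mathrm{KL}(A[S]\|Q[S])\lesssim\delta_k^2$ for every $|S|\le k$.*

*Proof.* Work on the event of Lemma IV.8, and fix $k$. We may assume that $\delta_k$ is small. As in Theorem IV.7, choose a tree model $\Sigma$ with nonzero edge correlations and $\Delta_k(A,\Sigma)\lesssim\delta_k$.

If $k\le3$, apply Lemma IV.8 to all the positions of a $k\times k$ principal submatrix. This gives $\Delta_k(M,A)\lesssim\delta_k$, and hence $\Delta_k(M,\Sigma)\lesssim\delta_k$.

If $k\ge4$, let $G$ be a set of at most $6k$ positions, and let $S$ be the set of indices it involves. By (14), $\Delta(A[S],\Sigma[S])\lesssim\delta_k$. Lemma IV.8 and (F3) then give
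$$\|(A-\Sigma+E^G)[S]\|_{\Sigma[S]}\lesssim\delta_k.$$
Extend this matrix by (13) and add $\Sigma$. The result agrees with $M$ on $G$, so $M$ is $(6k,O(\delta_k))$-close to $\Sigma$.

In both cases, Theorem IV.6 gives $\Delta_k(Q,\Sigma)\lesssim\delta_k$. Facts (F1)–(F3) yield both conclusions. ∎

The chain rule turns the second conclusion into a guarantee for prediction.

**Corollary IV.9.1.** *On the event of Theorem IV.9, suppose that $\delta_k$ is small. For every variable $i$ and every set $S$ of fewer than $k$ other variables, predicting $X_i$ from $X_S$ with $Q$ in place of $A$ increases the expected logarithmic loss by $O(\delta_k^2)$.*

## V. LOWER BOUND

The sampling term in Theorem IV.9 cannot be improved, even if the data come from a tree model and the estimator may output any distribution. The proof is a standard packing argument.

**Theorem V.1.** *Let $n$ exceed an absolute constant, let $2\le k\le n$, and let $\varepsilon$ be small. Suppose that an estimator using $m$ samples achieves $\mathrm{TV}_k\le\varepsilon$ with probability at least $\frac23$ for every Gaussian tree model. Then $m\gtrsim k\ln n/\varepsilon^2$.*

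*Proof.* Put $h=\lfloor k/2\rfloor$ and $N=n-h$. Let $\theta=C_1\varepsilon/\sqrt h\le\frac12$, where $C_1$ is a large constant. For an injection $\pi:\{1,\dots,h\}\to\{h+1,\dots,n\}$, let $\Sigma^\pi$ have unit variances, correlation $\theta$ on each pair $\{i,\pi(i)\}$, and all other correlations zero. This is a model on a matching, and hence a tree model.

There are at least $(N/e)^h$ injections. At most $2^hN^{h/2}$ of them agree with a given one in more than $h/2$ places. A greedy choice thus gives a family $\mathcal P$ with $\ln|\mathcal P|\gtrsim h\ln n$ whose members pairwise differ in at least $h/2$ places.

For distinct $\pi,\pi'\in\mathcal P$, let $S$ consist of the $2h$ vertices matched by $\pi$. At least $h$ entries of $\Sigma^\pi[S]-\Sigma^{\pi'}[S]$ equal $\theta$, and the eigenvalues of $\Sigma^{\pi'}[S]$ are at most $\frac32$. Hence
$$\Delta(\Sigma^\pi[S],\Sigma^{\pi'}[S])\ge\tfrac23C_1\varepsilon.$$
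By (F1), $\mathrm{TV}_k(\Sigma^\pi,\Sigma^{\pi'})>2\varepsilon$ when $C_1$ is large. The estimator therefore identifies a uniformly random $\pi\in\mathcal P$ with probability at least $\frac23$.

On the other hand,
$$\mathrm{KL}(\Sigma^\pi\|\mathrm{Id})=-\tfrac h2\ln(1-\theta^2)\le C_1^2\varepsilon^2.$$
The mutual information between $\pi$ and the samples is thus at most $mC_1^2\varepsilon^2$. Fano's inequality gives $mC_1^2\varepsilon^2\ge\frac23\ln|\mathcal P|-\ln2$, as required. ∎

## VI. CONCLUSIONS

For Gaussian data, a single maximum spanning tree computation fits the marginals of every order within a constant factor of the best tree model. The number of samples it needs, $\Theta(k\log n/\varepsilon^2)$, is optimal over the whole range from pairs to the full distribution. We have not tried to optimize the constants, and the best approximation ratio remains to be determined.

The analysis also explains the contrast with the failure of Chow–Liu on Ising data [5]. Closeness of Gaussian marginals controls short lengths in relative terms, and relative errors do not accumulate along a path. Our proof relies on scalar correlations, so it does not cover trees with vector-valued nodes or Gaussian models of larger treewidth. It would be interesting to know whether an efficient estimator can serve all orders at once in those classes.
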